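# Smoothed Complexity of a Matrix-Free Method for System Analysis

Claude

*Autonomous unpublished manuscript*

In this paper the semidefinite programs that arise for polytopic systems are studied when Gaussian noise is added to their constant terms and cost vector. The system matrices are not perturbed. Assume that the vertices are quadratically stabilizable, that the cost on the Lyapunov matrix is negative definite, and that the normalized data and the solution obey known bounds that are uniform in the system order $n$. Fix the noise level, the failure probability and the numbers of vertices and multipliers. Then a restarted primal-dual method solves the perturbed problem to accuracy $\epsilon$ in $O(n\log(n/\epsilon))$ steps, using $O(n^2)$ memory. Up to logarithmic factors this is $n^4$ operations, or $n^{3.372}$ with fast matrix multiplication, although the problem has of the order of $n^2$ variables. The proof rests on an error bound for bounded monotone maps at a Gaussian point, with sharp dependence on the dimension. This bound also gives a smoothed linear rate for an arbitrary semidefinite program, whenever its solution lies within prescribed norm bounds.

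**Keywords:** Linear matrix inequalities; Semidefinite programming; Smoothed analysis; Iterative methods; Monotone operators

## 1 Introduction and motivation

Analysis of a polytopic linear differential inclusion leads to a semidefinite program (SDP) with one matrix inequality for each vertex and a common $n\times n$ Lyapunov matrix, see Boyd et al. (1994). The constraint operator can be applied in $O(n^3)$ operations. The dense normal equations of an interior-point method, however, have of the order of $n^4$ entries, and a standard factorization costs $O(n^6)$. This work asks how much of that gap can be closed when a highly accurate solution is wanted.

For a single constraint with few inputs and multipliers, a search direction can be computed in $O(n^3)$ operations, Vandenberghe et al. (2005). For several Lyapunov constraints, Vandenberghe and Boyd (1995) used conjugate gradients. They proved a total cost that grows as $n^{5.5}$ and observed about $n^4$ in experiments. Harju Johansson and Hansson (2010) solved the augmented equations iteratively. On randomly generated problems with nearby vertices they obtained large speedups, and they reported that the iteration count does not grow near the optimum. Their convergence proof gives no rate, and the iterative solver failed on 11% of their problems. General solvers have since improved, see Huang et al. (2022) and Song and Zhang (2026), but no method that stores the operator or the normal equations densely can go below $n^4$.

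Bounded conditioning and linear convergence are known under regularity assumptions, see Chiu and Zhang (2024) and Kang et al. (2026). The constants there depend on the instance. Smoothed analysis, introduced by Spielman and Teng (2004), is a way to control such constants. It was applied to linear programming by Dunagan et al. (2011) and to first-order methods for matrix games by Anagnostides and Sandholm (2024). Xiong (2025) treats a restarted primal-dual method on random linear programs. In these works the constraint matrix is random or perturbed. For the present problem that would destroy the structure that makes a step cheap. Polynomial-time solvability of almost all SDPs is the subject of the recent preprint arXiv:2612.27844.

Here the constraint operator is left untouched, and the following is proved for the perturbed problem, with fixed noise level and failure probability.

- An arbitrary SDP with $k$ variables and a slack space of dimension $N$ is solved in $O(\sqrt{Nk})$ steps per digit, if its solution obeys prescribed norm bounds (Theorem 4.1).
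- For quadratically stabilizable polytopic problems with negative definite cost and bounded data and solution, the entries of the Lyapunov matrix do not count towards $k$. With fixed numbers of vertices and multipliers this gives $O(n)$ steps per digit (Theorem 4.2).
- For uniformly strictly feasible problems of that kind without multipliers, no assumption on the solution is needed. The count is then $O(n^{3/2})$, and $O(n)$ for Lyapunov inequalities with nearby vertices (Corollary 4.3).

To my knowledge these are the first bounds below $n^4$ operations, with polylogarithmic dependence on the accuracy, for such problems with dense system matrices. Section 5 gives a related bound for the augmented equations.

The iteration itself is not new. It is the method of Chambolle and Pock (2011), viewed as a proximal point method as in He and Yuan (2012), with restarts as in Applegate et al. (2023) and Lu and Yang (2024). The contribution is the error bound. Mignot (1976) proved that monotone maps are differentiable almost everywhere, and Lemma A.1 is a global and quantitative counterpart. It plays the role of the isolation lemmas of discrete optimization, see Beier and Vöcking (2006). The use of the area formula on monotone graphs follows Alberti and Ambrosio (1999). A related bound on the average curvature of a convex function is used by Lee et al. (2018).

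The space of symmetric $n\times n$ matrices is $\mathbb S^n$, with $\langle X,Y\rangle=\operatorname{Tr}(XY)$. Euclidean and Frobenius norms are written $\|\cdot\|$, and the induced norm is $\|\cdot\|_{op}$. The positive and negative parts of $V=V_+-V_-$ are both positive semidefinite. A standard Gaussian element of a Euclidean space has independent $N(0,1)$ coordinates in an orthonormal basis.

## 2 Problem Definition

The problem of Harju Johansson and Hansson (2010), with $n_v$ vertices, is

$$
\min\ c^Tx+\langle C,P\rangle\quad\text{s.t.}\quad \mathcal F_i(P)+\mathcal G_i(x)+M_i=S_i\succeq0,\quad i=1,\dots,n_v. \tag{1}
$$

Here $P\in\mathbb S^n$, $x\in\mathbb R^{n_x}$, the maps $\mathcal G_i:\mathbb R^{n_x}\to\mathbb S^{n+m}$ are linear, and

$$
\mathcal F_i(P)=\begin{bmatrix}A_i^TP+PA_i&PB_i\\B_i^TP&0\end{bmatrix}.
$$

Symbols without the index $i$ denote direct sums over the vertices. With $u=(P,x)$ and $b=(C,c)$, problem (1) is an instance of the general SDP

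$$
\min\ \langle b,u\rangle\quad\text{s.t.}\quad \mathcal Au+M=S\succeq0, \tag{2}
$$

where $u\in\mathbb R^k$ and $S$ belongs to a space of block diagonal symmetric matrices of dimension $N$. By a *solution* we mean a pair $w=(u,Z)$ such that

$$
\mathcal Au+M=S\succeq0,\qquad \mathcal A^*Z=b,\qquad Z\succeq0,\qquad ZS=0. \tag{3}
$$

The results for (1) use the following assumption, where $\kappa\ge1$.

**Assumption 2.1:** *It holds that $C\preceq-I$, $m\le n$ and $n_x\le N$. There are $X\succeq I$ and $Y_i\in\mathbb R^{m\times n}$ with*

$$
(A_iX+B_iY_i)+(A_iX+B_iY_i)^T\preceq-I,\qquad i=1,\dots,n_v. \tag{4}
$$

*The induced norms of $A_i$, $B_i$, $\mathcal G_i$ and $U_i=\begin{bmatrix}X\\Y_i\end{bmatrix}$ are at most $\kappa$.*

Condition (4) is quadratic stabilizability with vertex-dependent gains. The algorithm does not need $X$ or $Y_i$. A standard example is the minimum-trace bound on the output energy of a quadratically stable polytopic system, where $m=0$ and $-P$ is the Lyapunov matrix.

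For (1) the perturbation model is

$$
M_i=\bar M_i+\tau_Z\,\Xi_i,\qquad c=\bar c+\tau_x\,\xi,\qquad \tau_Z=\frac{\sigma}{\sqrt{n+m}},\qquad \tau_x=\sigma\sqrt{\frac n{n_x}}, \tag{5}
$$

where $\Xi_i$ and $\xi$ are independent standard Gaussians and $\bar M_i$, $\bar c$ are arbitrary. Each perturbation has Euclidean norm of order $\sigma\sqrt n$, and that of $M_i$ has induced norm of order $\sigma$. If $n_x=0$, everything that refers to $x$ is omitted.

## 3 Algorithm

The variable $w$ is split into blocks $w_j$. These are $(u,Z)$ for problem (2) and $(P,x,Z)$ for problem (1). Each block has a radius $R_j>0$ and a weight $\Lambda_j>0$. For (1), $\Lambda_u$ denotes the block diagonal scaling by $\Lambda_P$ and $\Lambda_x$. A further parameter $\rho\in(0,\infty]$ bounds the slack.

### 3.1 The truncated problem

Let $\mathcal U$ be the set of all $u$ whose blocks satisfy $\|u_j\|\le2R_j$, and let $N_{\mathcal U}$ be its normal cone. Define

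$$
\psi(Z)=\sup\{-\langle S,Z\rangle: 0\preceq S\preceq\rho I\}\quad\text{if }\|Z\|\le2R_Z,
$$

and $\psi(Z)=\infty$ otherwise. Put

$$
\mathcal B(u,Z)=\big(N_{\mathcal U}(u)-\mathcal A^*Z,\ \partial\psi(Z)+\mathcal Au\big),\qquad q=-(b,M). \tag{6}
$$

The operator $\mathcal B$ is a subdifferential plus a skew linear map, and is therefore maximal monotone. Its domain is bounded, so it is onto. See Bauschke and Combettes (2017) for these facts. A solution $w^*$ of (3) with $\|w_j^*\|\le R_j$ and $S^*\preceq\rho I$ satisfies $q\in\mathcal B(w^*)$.

The *scaled coordinates* are $\hat w_j=w_j/\sqrt{\Lambda_j}$ and $\hat q_j=\sqrt{\Lambda_j}\,q_j$. They preserve the pairing $\langle w,q\rangle$, and in them $\mathcal A$ becomes $\hat{\mathcal A}=\Lambda_Z^{1/2}\mathcal A\Lambda_u^{1/2}$. Let $L\ge\max(1,\|\hat{\mathcal A}\|_{op})$.

### 3.2 The iteration

One *step* is the map $\mathcal R(u,Z)=(u^+,Z^+)$ given by

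$$
\begin{aligned}
u^+&=\operatorname{proj}\big(u-\tfrac1{2L}\Lambda_u(b-\mathcal A^*Z)\big),\\
V&=Z-t\big(\mathcal A(2u^+-u)+M\big),\qquad t=\Lambda_Z/(2L),\\
Z^+&=\operatorname{proj}\big(V_+-(V+t\rho I)_-\big).
\end{aligned} \tag{7}
$$

Here proj projects each block onto its ball of radius $2R_j$, and the term containing $\rho$ is absent if $\rho=\infty$. The last line is the proximal map of $t\psi$. Indeed, the argument of proj is the proximal point of the support function, and the subdifferential of a support function is unchanged when its argument is multiplied by a positive number.

**Algorithm 1** Restarted primal-dual method

1. Set $w\leftarrow0$ and $J\leftarrow\lceil720L\rceil$.
2. Set $w_{(0)}\leftarrow w$.
3. For $l=0,\dots,J-1$, set $w_{(l+1)}\leftarrow\big(w_{(0)}+(l+1)\mathcal R(w_{(l)})\big)/(l+2)$.
4. Set $w\leftarrow\mathcal R(w_{(J)})$. This ends one cycle. Repeat from line 2 for a prescribed number of cycles.

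**Lemma 3.1:** *Suppose that $q\in\mathcal B(w^*)$ and that*

$$
\|\hat w'-\hat w^*\|\le60\,\|\hat q'-\hat q\|\qquad\text{whenever }q'\in\mathcal B(w'). \tag{8}
$$

*Then every cycle, from any starting point, at least halves $\|\hat w-\hat w^*\|$.*

*Proof* Work in scaled coordinates. The optimality conditions for (7) read

$$
q+\mathcal Q(w-w^+)\in\mathcal B(w^+),\qquad \mathcal Q=\begin{bmatrix}2LI&\hat{\mathcal A}^*\\ \hat{\mathcal A}&2LI\end{bmatrix},
$$

and $LI\preceq\mathcal Q\preceq3LI$. By monotonicity, $\mathcal R$ is nonexpansive in the norm defined by $\mathcal Q$ and fixes $w^*$. Lieder (2021) proved that, for any nonexpansive map with fixed point $w^*$, the recursion in line 3 satisfies

$$
\|w_{(J)}-\mathcal R(w_{(J)})\|_{\mathcal Q}\le\frac{2}{J+1}\|w_{(0)}-w^*\|_{\mathcal Q}.
$$

Hence (8) gives

$$
\|\mathcal R(w_{(J)})-w^*\|\le60\,\big\|\mathcal Q\big(w_{(J)}-\mathcal R(w_{(J)})\big)\big\|\le\frac{360L}{J+1}\|w_{(0)}-w^*\|.\qquad\square
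$$

## 4 Complexity

Throughout, $\sigma,p,\epsilon\in(0,1)$. The parameters of the algorithm are given in the proofs, which are in the appendix. They depend only on the dimensions, on $\sigma$, $p$, $\epsilon$, and on the bounds in each statement.

**Theorem 4.1:** *Consider (2) with arbitrary $\mathcal A$, $\bar M$ and $\bar b$. Let $\alpha\ge\|\mathcal A\|_{op}$, $R_u$ and $R_Z$ be positive, and let*

$$
M=\bar M+\frac{\sigma\alpha R_u}{\sqrt N}\,\Xi,\qquad b=\bar b+\frac{\sigma\alpha R_Z}{\sqrt k}\,\xi,
$$

*where $\Xi$ and $\xi$ are independent standard Gaussians. Outside an event of probability at most $p$ the following holds. If there is a solution with $\|u^*\|\le R_u$ and $\|Z^*\|\le R_Z$, then Algorithm 1 reaches $\|u-u^*\|\le\epsilon R_u$ and $\|Z-Z^*\|\le\epsilon R_Z$ in*

$$
O\!\left(\frac{\sqrt{Nk}}{\sigma p}\log\frac{N+k}{\epsilon}\right)
$$

*steps. The implied constant is absolute.*

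No condition number of $\mathcal A$ enters, and neither strict feasibility nor nondegeneracy is assumed. Blocks of order one give linear programming. For (1) the theorem gives about $n^2$ steps per digit. The next theorem reduces this to $n$.

From now on $\ell=\log(2n/(\sigma p\epsilon))$, and implied constants depend polynomially on $\kappa$ and $n_v$.

**Theorem 4.2:** *Consider (1) under Assumption 2.1 and the model (5). Outside an event of probability at most $p$ the following holds. If there is a solution with*

$$
\|P^*\|_{op},\ \|S^*\|_{op},\ \|Z^*\|_{op}\le\kappa,\qquad\|x^*\|\le\kappa\sqrt n, \tag{9}
$$

*then Algorithm 1 reaches $\|w-w^*\|\le\epsilon$ in $O(L\ell)$ steps, where*

$$
L=O\!\left(\frac n{\sqrt{\sigma p}}\sqrt{1+\frac{n_x}{\sigma p}}\right). \tag{10}
$$

The following corollary has assumptions on the data only.

**Corollary 4.3:** *Consider (1) under Assumption 2.1 and (5), with $n_x=0$ and $\sigma\le1/8$. Suppose that $\mathcal F_i(P_0)+\bar M_i\succeq I$ for some $P_0$ and all $i$, and that $C$, $\bar M_i$ and $P_0$ have induced norms at most $\kappa$. With probability at least $1-p-2n_ve^{-3n}$ a solution exists, and Algorithm 1 finds it to accuracy $\epsilon$ in*

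- *(a) $O(n^{3/2}\ell/\sqrt{\sigma p})$ steps in general;*
- *(b) $O(n\ell/\sqrt{\sigma p})$ steps if $m=0$ and $\|A_i-A_1\|_{op}\le1/(32n_v\kappa^5)$ for all $i$.*

When $m=0$, the matrix $P_0=-\kappa^2(\kappa+1)X^{-1}$ satisfies the feasibility condition. So in that case the condition is automatic after $\kappa$ is enlarged.

### 4.1 Operation counts

Let $n_x$, $\sigma$ and $p$ be fixed. A step for (1) consists of $O(n_v)$ matrix products and symmetric eigenvalue decompositions, and it needs $O(n^2)$ memory. With the usual count of $O(n^3)$ for each of these, Theorem 4.2 gives $O(n^4\ell)$ operations.

Eigenvalue decompositions can be avoided. Start the iteration $Y\leftarrow Y(3I-Y^2)/2$ at $V/\|V\|$. Considering each eigenvalue separately shows that after $O(\log(1/\eta))$ iterations $(V+VY)/2$ is within $\eta\|V\|$ of $V_+$ in induced norm. Since $\mathcal R$ is nonexpansive, errors accumulate at most additively within a cycle, and each later cycle halves their effect. All weights and iterates are polynomially bounded, so $\log(1/\eta)=O(\ell)$ suffices.

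Matrices can be multiplied in $O(n^{2.372})$ operations, Alman et al. (2025). Hence Theorem 4.2 and Corollary 4.3(b) give $O(n^{3.372}\ell^2)$ arithmetic operations and scalar square roots, and Corollary 4.3(a) gives $O(n^{3.872}\ell^2)$.

## 5 Preconditioning

The same analysis applies to the augmented equations of an interior-point method. The central point with parameter $\nu>0$ is defined by (3) with $ZS=\nu I$. At this point the Nesterov-Todd scaling operator is $\mathcal H(\Delta Z)=\nu Z^{-1}\Delta ZZ^{-1}$. In scaled coordinates, the coefficient matrix of the augmented equations and our preconditioner are

$$
\mathcal N=\begin{bmatrix}0&-\hat{\mathcal A}^*\\ \hat{\mathcal A}&\Lambda_Z\mathcal H\end{bmatrix},\qquad
\mathcal P=\begin{bmatrix}LI&0\\0&LI+\Lambda_Z\mathcal H\end{bmatrix}.
$$

The preconditioner is diagonal in the eigenvector bases of the matrices $Z_i$, so its inverse can be applied in $O(n^3)$ operations.

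**Proposition 5.1:** *Use the setting and parameters of Theorem 4.2, let $\mathcal A$ be injective, and fix $\nu>0$. Outside an event of probability at most $p$, if the central point exists and obeys (9), then $\mathcal P^{-1}\mathcal N$ has condition number at most $242L$.*

*Proof* See Section A.4. $\square$

Conjugate gradients on the normal form of the preconditioned system therefore need $O(L)$ iterations per digit, however small $\nu$ is. The exceptional event may depend on $\nu$.

## 6 Conclusions

Noise in the constant terms and the cost is enough to give a matrix-free method a global linear rate on any SDP with a bounded solution. For quadratically stabilizable polytopic problems with definite cost, bounded data and solution, and few multipliers, the number of steps per digit is linear in the system order. With fast matrix multiplication, the whole problem is then solved asymptotically faster than its normal equations can be written down.

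The results concern the perturbed problem and are not worst-case bounds. The constants have not been optimized, and no numerical evaluation has been made. It remains open whether fewer than $n$ steps per digit suffice.

## Appendix A: Convergence Proof

### A.1 Error bounds and proofs of the theorems

Three lemmas are needed. A set-valued map $T$ is monotone if $\langle w'-w,q'-q\rangle\ge0$ whenever $w\in T(q)$ and $w'\in T(q')$. We call it *total* if $T(q)$ is nonempty for every $q$.

**Lemma A.1:** *There is an absolute constant $c_0\ge1$ with the following property. Let $T$ be total and monotone on $\mathbb R^{N_1}$ or on $\mathbb R^{N_1}\times\mathbb R^{N_2}$, and let all its values satisfy $\|w_j\|\le2R_j$. Let the blocks $q_j\sim N(\bar q_j,\tau_j^2I)$ be independent, and put*

$$
\Lambda_j=\frac{c_0R_j\sqrt{N_j}}{\tau_j\,p}. \tag{A1}
$$

*With probability at least $1-p$, the set $T(q)$ is a single point $w$, and*

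$$
\sum_j\frac{\|w_j'-w_j\|^2}{\Lambda_j}\le\sum_j\Lambda_j\|q_j'-q_j\|^2\qquad\text{for all }q'\text{ and all }w'\in T(q'). \tag{A2}
$$

*Proof* See Section A.2. $\square$

**Remark A1:** The order of (A1) is sharp. Take one block, $\bar q=0$, and let $T$ be the subdifferential of $RN^{-1/2}\|q\|_1$. Then (A2) fails if some coordinate of $q$ has modulus below $R/(\Lambda\sqrt N)$. This has probability of order $\min(1,R\sqrt N/(\Lambda\tau))$.

The next lemma extends an error bound to an additional block.

**Lemma A.2:** *Let $T$ be total and monotone on a product of two Euclidean spaces, and write its graph as $(y,v)\in T(d,e)$. Suppose that $\|y\|\le\|d\|$ at all graph points with $e=0$.*

*(a) At each graph point, either $\|y\|\le4\|d\|$, or there is $(\tilde y,\tilde v)\in T(\tilde d,0)$ with*

$$
\|\tilde d\|\le\|y\|,\qquad\|y\|^2\le8\|e\|\,\|v-\tilde v\|.
$$

*(b) If in addition*

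$$
\|v\|^2\le\langle y,d\rangle+\langle v,e\rangle+\|y\|^2+\|d\|^2 \tag{A3}
$$

*on the graph, then $\|(y,v)\|\le60\|(d,e)\|$ on the graph.*

*Proof* Suppose that $\|y\|>4\|d\|$. Put $\tilde d=d+y/2$ and take any $(\tilde y,\tilde v)\in T(\tilde d,0)$. Then $\|\tilde y\|\le\|\tilde d\|\le\frac34\|y\|$. Monotonicity gives

$$
\langle v-\tilde v,e\rangle\ge\tfrac12\langle y-\tilde y,y\rangle\ge\tfrac18\|y\|^2,
$$

which proves (a).

For (b), let $\delta=\|(d,e)\|$. Bounding each inner product in (A3) by half the sum of the squares gives $\|v\|^2\le3(\|y\|^2+\delta^2)$. At the point from (a), (A3) gives $\|\tilde v\|\le\sqrt3\|\tilde d\|\le\sqrt3\|y\|$. So either $\|y\|\le4\delta$ or $\|y\|^2\le8\sqrt3\,\delta(2\|y\|+\delta)$. In both cases $\|y\|\le29\delta$. Hence $\|(y,v)\|^2\le(4\cdot29^2+3)\delta^2\le(60\delta)^2$. $\square$

The structure of (1) enters through the following inequality.

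**Lemma A.3:** *Under Assumption 2.1, let $Z\succeq0$ satisfy $\mathcal F^*(Z)=C$. Then*

$$
\|Q\|\le\kappa\,\|Z^{1/2}\mathcal F(Q)\|\qquad\text{for all }Q\in\mathbb S^n.
$$

*Proof* Let $H_i=[A_i\ \ B_i]$ and $\Pi=[I_n\ \ 0]$. Then

$$
\mathcal F_i(Q)=H_i^TQ\Pi+\Pi^TQH_i,\qquad \mathcal F_i^*(Z_i)=H_iZ_i\Pi^T+\Pi Z_iH_i^T.
$$

Put $t_i=\operatorname{Tr}(Z_i\mathcal F_i(Q)U_iQ\Pi)$ and $\beta_i=\|Q\Pi Z_i^{1/2}\|$. Since $\Pi U_i=X$,

$$
t_i=\tfrac12\langle\mathcal F_i^*(Z_i),QXQ\rangle+\operatorname{Tr}\big(Q\Pi Z_i\Pi^TQ\,H_iU_i\big).
$$

By (4), the last term is at most $-\beta_i^2/2$. The first terms sum to $\frac12\langle C,QXQ\rangle\le-\frac12\|Q\|^2$. On the other hand,

$$
-t_i\le\kappa\beta_i\|Z_i^{1/2}\mathcal F_i(Q)\|\le\tfrac12\beta_i^2+\tfrac12\kappa^2\|Z_i^{1/2}\mathcal F_i(Q)\|^2.
$$

Sum over $i$ and cancel the terms $\beta_i^2/2$. $\square$

*Proof of Theorem 4.1* Take $\rho=\infty$ and apply Lemma A.1 to $T=\mathcal B^{-1}$. The weights are

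$$
\Lambda_u=\frac{c_0kR_u}{\sigma p\alpha R_Z},\qquad\Lambda_Z=\frac{c_0NR_Z}{\sigma p\alpha R_u},
$$

and we may take $L=\alpha\sqrt{\Lambda_u\Lambda_Z}=c_0\sqrt{Nk}/(\sigma p)$. Inequality (A2) implies (8). By Lemma 3.1, after $s$ cycles

$$
\frac{\|u-u^*\|^2}{kR_u^2}+\frac{\|Z-Z^*\|^2}{NR_Z^2}\le4^{-s}\Big(\frac1k+\frac1N\Big).
$$

Thus $O(\log((N+k)/\epsilon))$ cycles suffice. $\square$

*Proof of Theorem 4.2* For use in the corollary, we first allow general deterministic bounds

$$
\|P^*\|\le R_P,\quad\|x^*\|\le R_x,\quad\|Z^*\|\le R_Z,\quad\|S^*\|_{op}\le\rho,\quad\|Z^*\|_{op}\le\zeta. \tag{A4}
$$

The number $\alpha=3\kappa\sqrt{n_v}$ bounds both $\|\mathcal F\|_{op}$ and $\|\mathcal G\|_{op}$. Define $\Lambda_Z$ and $\Lambda_x$ by (A1) and (5), with $\Lambda_x=0$ if $n_x=0$. Put

$$
\Lambda_P=16\kappa^2\Big(\rho+\frac\zeta{\Lambda_Z}+\zeta\alpha^2\Lambda_x\Big)+\frac{12\kappa\sqrt\zeta\,R_P}{R_Z},\qquad L=\alpha\sqrt{\Lambda_Z(\Lambda_P+\Lambda_x)}. \tag{A5}
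$$

We verify (8) by Lemma A.2. For $q'\in\mathcal B(w')$, let $\Delta w=w'-w^*$ and $\Delta q=q'-q$. In scaled coordinates, let $y$ and $d$ be the $(x,Z)$-parts of $\Delta w$ and $\Delta q$, and let $v$ and $e$ be their $P$-parts.

With $q_P=-C$ held fixed, the map from $(q_x,q_Z)$ to the $(x,Z)$-part of $\mathcal B^{-1}(q)$ is total and monotone, and it does not depend on the noise. By Lemma A.1, outside an event of probability at most $p$, we have $\|y\|\le\|d\|$ whenever $e=0$.

It remains to prove (A3). By (6),

$$
q_Z'=\mathcal Au'-S'+\lambda Z',
$$

where $S'$ minimizes $\langle S,Z'\rangle$ over $0\preceq S\preceq\rho I$, and $\lambda\ge0$ vanishes unless $\|Z'\|=2R_Z$. Let $g=\langle\Delta w,\Delta q\rangle$. In $g$ the terms containing $\mathcal A$ cancel, and the term from $N_{\mathcal U}$ is nonnegative. Therefore

$$
g\ge-\langle Z'-Z^*,S'-S^*\rangle+\lambda\langle Z'-Z^*,Z'\rangle\ge\langle Z^*,S'\rangle+R_Z\|\lambda Z'\|. \tag{A6}
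$$

Since $Z^*S^*=0$ and $(S')^2\preceq\rho S'$, it follows that $\|(Z^*)^{1/2}(S'-S^*)\|^2\le\rho g$. Now insert

$$
\mathcal F(\Delta P)=(S'-S^*)-\lambda Z'+\Delta q_Z-\mathcal G(\Delta x)
$$

into Lemma A.3 with $Z=Z^*$. This gives

$$
\|\Delta P\|\le\kappa\Big(\sqrt{\rho g}+\frac{\sqrt\zeta\,g}{R_Z}+\sqrt\zeta\,\|\Delta q_Z\|+\sqrt\zeta\,\alpha\|\Delta x\|\Big). \tag{A7}
$$

Bound the sum by four times its largest term. If that is the second term, multiply the inequality by $\|\Delta P\|\le3R_P$. Otherwise square it. In every case (A5) yields

$$
\frac{\|\Delta P\|^2}{\Lambda_P}\le g+\Lambda_Z\|\Delta q_Z\|^2+\frac{\|\Delta x\|^2}{\Lambda_x},
$$

which implies (A3). Hence (8) holds, and each cycle halves the scaled error.

Under (9) we may take $\rho=\zeta=\kappa$, $R_P=R_x=\kappa\sqrt n$ and $R_Z=\kappa\sqrt{2n_vn}$. Since $N=O(n^2)$,

$$
\Lambda_Z=O\Big(\frac{n^2}{\sigma p}\Big),\qquad\Lambda_x=O\Big(\frac{n_x}{\sigma p}\Big),\qquad\Lambda_P=O\Big(1+\frac{n_x}{\sigma p}\Big).
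$$

This proves (10). The weights of the blocks that are present lie between $1$ and a polynomial in $n/(\sigma p)$, so $O(\ell)$ cycles suffice. $\square$

### A.2 Proof of Lemma A.1

The idea is that the resolvent of $T$ is nonexpansive and moves points very little, so it loses little Gaussian volume. Wherever the error bound fails, it loses a fixed fraction of the volume at some scale. A maximal inequality shows that this is rare.

Two published results are used.

- *The area formula*, Evans and Gariepy (1992). If $\Phi:\mathbb R^N\to\mathbb R^N$ is Lipschitz and $f\ge0$ is measurable, then $\int f\,|\det\nabla\Phi|=\int\sum_{z\in\Phi^{-1}(q)}f(z)\,dq$.
- *The maximal theorem for the heat semigroup*, Stein (1970, Chapter III). Let $\phi_{z,r}$ be the density of $N(z,r^2I)$, and put $f^\star(z)=\sup_{r>0}\int\phi_{z,r}|f|$. Then $\|f^\star\|_{L^2}\le c_2\|f\|_{L^2}$, where $c_2$ does not depend on the dimension.

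First a local version is proved.

**Lemma A.4:** *Let $T$ be total and monotone, with values that satisfy $\|w_j\|\le r_j$. Let $q_j\sim N(0,t_j^2I_{N_j})$ be independent, and put*

$$
\theta=\sum_j\frac{r_j\sqrt{N_j}}{t_j},\qquad r_0=\min_jr_j.
$$

*Suppose that $\theta\le1/16$. With probability at least $1-c_1\theta$, where $c_1$ is absolute, $T(q)$ is a single point $w$, and every $w'\in T(q')$ with $\|w'-w\|\le4r_0$ satisfies $\|w'-w\|\le\|q'-q\|$.*

*Proof* We may replace $T$ by a maximal monotone extension, because its values stay in the product of balls. Indeed, if a new value $w$ at $q$ were strictly separated from that set by a direction $h$, then $\langle w'-w,h\rangle<0$ for each original value $w'\in T(q+h)$, contrary to monotonicity.

*Step 1: total loss of volume.* By Minty's theorem, $\Phi=(I+T)^{-1}$ is defined everywhere and nonexpansive. Its fibres $q+T(q)$ are nonempty and convex. The area formula, applied to a positive integrable function, shows that almost all fibres are countable and hence single points. For such $q$ write $z(q)=q+T(q)$. With $D=1-|\det\nabla\Phi|\in[0,1]$ we then have

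$$
\int f\,(1-D)=\int f(z(q))\,dq\qquad\text{for all measurable }f\ge0. \tag{A8}
$$

Let $\gamma$ be the density of $q$ and $\Sigma$ its covariance. Then $\gamma(z(q))=\gamma(q)e^{-a(q)}$, where

$$
a(q)=\langle q,\Sigma^{-1}T(q)\rangle+\tfrac12\langle T(q),\Sigma^{-1}T(q)\rangle.
$$

Since $\mathbb E\|q_j\|\le t_j\sqrt{N_j}$, we have $\mathbb E|a|\le\theta+\theta^2/2\le2\theta$. By (A8),

$$
\int D\gamma=1-\mathbb E\,e^{-a}\le\mathbb E\,a\le2\theta. \tag{A9}
$$

Call $q$ *good* if $T(q)$ is a single point, $|a(q)|\le1$ and $8r_0\|\Sigma^{-1}z(q)\|\le1$. The last quantity has mean at most $8(\theta+\theta^2)\le9\theta$. By Markov's inequality, $q$ is good with probability at least $1-11\theta$.

*Step 2: local loss of volume.* Let $q$ be good, and suppose that some $w'\in T(q')$ satisfies $\|q'-q\|<\|w'-w\|\le4r_0$. Put $z=q+w$, $z'=q'+w'$ and $r=\|z'-z\|$. Monotonicity gives $r^2\ge\|q'-q\|^2+\|w'-w\|^2$. Hence

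$$
\sqrt2\,\|q'-q\|<r\le8r_0.
$$

Drop the index $r$ from the Gaussian densities, and define

$$
f=\max(\phi_z,\phi_{z'}),\qquad\tilde f=\max(\phi_q,\phi_{q'}).
$$

The map $\Phi$ is nonexpansive and sends $z,z'$ to $q,q'$. Therefore $f\le\tilde f\circ\Phi$, and (A8) gives $\int f(1-D)\le\int\tilde f$.

The maximum of two such densities with centres at distance $s$ has integral $2\Psi(s/(2r))$, where $\Psi$ is the standard normal distribution function. Thus

$$
\int fD\ge2\Psi\big(\tfrac12\big)-2\Psi\big(\tfrac1{2\sqrt2}\big)>\tfrac1{10}. \tag{A10}
$$

*Step 3: comparison with the maximal function.* By (A10), the Cauchy-Schwarz inequality and $D\le1$,

$$
\frac1{100}\le\int\phi_zD\sqrt\gamma\ \cdot\int\frac{f^2}{\phi_z\sqrt\gamma}. \tag{A11}
$$

Completing the square gives $f^2/\phi_z\le\phi_z+e\,\phi_{2z'-z}$. Both centres have the form $z+h_0$ with $\|h_0\|\le2r$. For $h=h_0+r\xi$, with $\xi$ standard Gaussian,

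$$
\sqrt{\frac{\gamma(z)}{\gamma(z+h)}}=\exp\Big(\tfrac12\langle\Sigma^{-1}z,h\rangle+\tfrac14\langle h,\Sigma^{-1}h\rangle\Big).
$$

We have $r\|\Sigma^{-1}z\|\le1$ and $r^2\operatorname{Tr}\Sigma^{-1}\le64\theta^2\le1/4$. So the mean of this expression is at most

$$
e^{3/2}\Big(\mathbb E\,e^{r\langle\Sigma^{-1}z,\xi\rangle}\Big)^{1/2}\Big(\mathbb E\,e^{r^2\langle\xi,\Sigma^{-1}\xi\rangle}\Big)^{1/2}\le e^{7/4}\,2^{1/4}<7.
$$

The last integral in (A11) is therefore at most $7(1+e)/\sqrt{\gamma(z)}<27/\sqrt{\gamma(z)}$. It follows that $z$ belongs to

$$
\Omega=\big\{z:(D\sqrt\gamma)^\star(z)\ge\sqrt{\gamma(z)}/2700\big\}.
$$

*Step 4: the probability of failure.* The maximal theorem and (A9) give

$$
\int_\Omega\gamma\le(2700c_2)^2\int D^2\gamma\le2(2700c_2)^2\theta.
$$

At good points $\gamma(q)\le e\,\gamma(z(q))$. By (A8), the probability that $q$ is good and $z(q)\in\Omega$ is at most $e\int_\Omega\gamma$. Adding $11\theta$ completes the proof. $\square$

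*Proof of Lemma A.1* As above, we may take $T$ maximal monotone. Its graph is then closed, so the events below are Borel sets. Translate so that $\bar q=0$. With $s_j=16/\Lambda_j$, replace $w_j$ by $\sqrt{s_j}\,w_j$ and $q_j$ by $q_j/\sqrt{s_j}$. This preserves monotonicity, and (A2) becomes

$$
\|\Delta w\|\le16\|\Delta q\|, \tag{A12}
$$

where $\Delta w=w'-w$ and $\Delta q=q'-q$. The new radii and standard deviations are $r_j=2R_j\sqrt{s_j}$ and $t_j=\tau_j/\sqrt{s_j}$, so $\theta\le64p/c_0$. Choose $c_0=\max(1024,128c_1)$. Then Lemma A.4 applies and fails with probability at most $p/2$. For one block this proves the result, since always $\|\Delta w\|\le2r_1$.

For two blocks, number them so that $r_1\le r_2$. Lemma A.4 gives (A12) when $\|\Delta w\|\le4r_1$. Apply it a second time, conditionally on $q_1$, to the total monotone map from $q_2$ to the second block of $T(q_1,q_2)$. Outside a further event of probability at most $p/2$, we get $\|\Delta w_2\|\le\|\Delta q_2\|$ whenever $\Delta q_1=0$.

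Now suppose that $\|\Delta w\|>4r_1$. Since $\|\Delta w_1\|\le2r_1$, we have $\|\Delta w_2\|\ge\|\Delta w\|/2>2r_1$. Use Lemma A.2(a) with $y=\Delta w_2$ and $v=\Delta w_1$. It gives either $\|\Delta w_2\|\le4\|\Delta q_2\|$ or

$$
\|\Delta w_2\|^2\le16r_1\|\Delta q_1\|\le8\|\Delta w_2\|\,\|\Delta q_1\|.
$$

In both cases (A12) follows. $\square$

### A.3 Proof of Corollary 4.3

For a standard Gaussian $\Xi\in\mathbb S^d$, the probability that $\|\Xi\|_{op}>\sqrt{2d}+t$ is at most $2e^{-t^2/2}$, Davidson and Szarek (2001). Hence $\|M-\bar M\|_{op}\le4\sigma\le1/2$, except with probability at most $2n_ve^{-3n}$. Assume that this holds. Then $S_0=\mathcal F(P_0)+M\succeq I/2$ and $\|S_0\|_{op}=O(1)$.

*Existence.* Let $V=U_1X^{-1}$ and $A_c=[A_1\ \ B_1]V$. By (4), $A_cX+XA_c^T\preceq-I$. So $A_c$ is Hurwitz, and the solution of $A_c\Gamma+\Gamma A_c^T=C$ satisfies $0\preceq\Gamma\preceq\kappa X$. The matrix $Z$ with $Z_1=V\Gamma V^T$ and all other blocks zero is dual feasible, and $\operatorname{Tr}Z=O(n)$.

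For a feasible $P$ with slack $S$, Lemma A.3 gives

$$
\|P\|\le\kappa\Big(\sqrt{\|S\|_{op}\langle Z,S\rangle}+\|M\|_{op}\sqrt{\operatorname{Tr}Z}\Big). \tag{A13}
$$

On a sublevel set of the cost, $\langle Z,S\rangle=\langle C,P\rangle+\langle Z,M\rangle$ is bounded, and $\|S\|_{op}=O(1+\|P\|)$. So the sublevel sets are compact. Together with strict feasibility, this shows that (3) has a solution.

*Part (a).* The matrix $Z^*$ minimizes $\langle M,\cdot\rangle$, and hence also $\langle S_0,\cdot\rangle$, over the dual feasible set. Thus $\operatorname{Tr}Z^*\le2\langle S_0,Z\rangle=O(n)$. Inequality (A13) holds for every dual feasible matrix. Using it with $Z^*$ gives $\|P^*\|=O(\sqrt n)$, and therefore $\|S^*\|_{op}=O(\sqrt n)$.

So (A4) holds with $R_P$ and $\rho$ of order $\sqrt n$, and with $R_Z$ and $\zeta$ of order $n$. Then $\Lambda_Z=O(n^{5/2}/(\sigma p))$, $\Lambda_P=O(\sqrt n)$ and $L=O(n^{3/2}/\sqrt{\sigma p})$. The proof of Theorem 4.2 gives the claim.

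*Part (b).* Put $\delta=1/(32n_v\kappa^5)$ and $Z_\Sigma=\sum_iZ_i^*$. The maps $-(\mathcal F_1^*)^{-1}$ and $-\mathcal F_1^{-1}$ preserve the semidefinite order. By (4), their values at $I$ are bounded by $X$ and $\kappa^2X^{-1}$. So they multiply induced norms by at most $\kappa$ and $\kappa^2$, respectively.

Dual feasibility reads

$$
\mathcal F_1^*(Z_\Sigma)=C-\sum_i(\mathcal F_i-\mathcal F_1)^*(Z_i^*).
$$

The sum has induced norm at most $2n_v\delta\|Z_\Sigma\|_{op}$. Hence $\|Z_\Sigma\|_{op}\le2\kappa^2$, and then $-\mathcal F_1^*(Z_\Sigma)\succeq I/2$. Evaluating this inequality on an eigenvector of $Z_\Sigma$ gives $Z_\Sigma\succeq I/(4\kappa)$.

Summing the equations $Z_i^*S_i^*=0$ gives

$$
Z_\Sigma\,\mathcal F_1(P^*)=-\sum_iZ_i^*\big((\mathcal F_i-\mathcal F_1)(P^*)+M_i\big).
$$

Therefore

$$
\|P^*\|_{op}\le8n_v\kappa^5\big(2\delta\|P^*\|_{op}+2\kappa\big)=\tfrac12\|P^*\|_{op}+16n_v\kappa^6.
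$$

So (9) holds with $\kappa$ replaced by a polynomial in $\kappa$ and $n_v$, and Theorem 4.2 applies. $\square$

### A.4 Proof of Proposition 5.1

In (6), replace the support function in $\psi$ by $-\nu\log\det Z$ and keep the balls. The resulting operator is again maximal monotone and onto. By (9) the central point lies in the interior of the balls. Near it the operator is smooth, with scaled derivative $\mathcal N$. This derivative is invertible, because $\mathcal A$ is injective and $\mathcal H\succ0$.

Apply Lemma A.1 with $q_P$ fixed, as in the proof of Theorem 4.2. By the inverse function theorem, the monotone linear map $\mathcal N^{-1}$ satisfies $\|y\|\le\|d\|$ whenever $e=0$.

For a point on the graph of this linear map, put $\Delta S=-\mathcal H(\Delta Z)$ in unscaled coordinates. Since $Z=\nu S^{-1}\succeq(\nu/\rho)I$,

$$
g=\langle\Delta w,\Delta q\rangle=\nu^{-1}\operatorname{Tr}(Z\,\Delta S\,Z\,\Delta S)\ge\rho^{-1}\|Z^{1/2}\Delta S\|^2.
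$$

Also $\mathcal F(\Delta P)=\Delta S+\Delta q_Z-\mathcal G(\Delta x)$. Hence (A7) holds without its second term, and (A3) follows. Lemma A.2(b) gives $\|\mathcal N^{-1}\|_{op}\le60$.

Finally, $\|\mathcal P^{-1}\mathcal N\|_{op}\le2$ and $\|\mathcal P-\mathcal N\|_{op}\le2L$. Thus $\|\mathcal N^{-1}\mathcal P\|_{op}\le1+120L$, and the condition number is at most $242L$. $\square$
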